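\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Minimax Static Regret for Online and Bandit\\ Stochastic Saddle-Point Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonstationary saddle-point optimization with smooth, strongly-convex and strongly-concave payoffs, in the stochastic oracle model of Roy, Chen, Balasubramanian and Mohapatra. They bounded the static regret over $T$ rounds by $O(T^{3/4})$, using order $T^{5/2}$ oracle calls. The best previous bound with exact access to the payoffs is $O(\log T)$. We show that, in every fixed dimension, the minimax static regret with $N$ first-order or zeroth-order calls is
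\[
\Theta\Big(\frac{T}{\sqrt N}+\frac{\log T}{T}\Big).
\]
In particular, $T^{5/2}$ calls give a \emph{cumulative} regret of $O(T^{-1/4})$. We also find the optimal dependence on the dimension $d$ for a wide range of budgets. The rate is $T/\sqrt N$ in the first-order setting when $N\le T^3$, and $\min\{T,\,T/\sqrt N+dT/N\}$ in the zeroth-order setting when $N\le T^2$. The results cover unconstrained problems and constrained problems with interior saddle points.
\end{abstract}

\section{Introduction}

In online saddle-point optimization, one decision-maker controls both variables of a changing min-max objective. In round $t$ it selects $z_t=(x_t,y_t)$ from a closed convex set $\cZ=\mathcal X\times\mathcal Y\subseteq\R^{d_X}\times\R^{d_Y}$. The payoff is $f_t(z_t)$, where
\[
f_t(z)=\E_\xi[F_t(z,\xi)].
\]
It may then query noisy gradients (the online setting) or noisy values (the bandit setting) of $f_1,\dots,f_t$. The static regret is the expected absolute difference between the total payoff and the value $\min_x\max_y\sum_{t\le T}f_t(x,y)$ of the cumulative game.

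Roy et al.~\cite[Theorem 3.1]{RCBM19} bound this regret by $O(T^{3/4})$ for an extragradient method. Their method makes order $T^{5/2}$ first-order calls or $dT^{5/2}$ zeroth-order calls, where $d=d_X+d_Y$. It approximates follow-the-leader, which has regret $O(\log T)$ when the past payoffs are known exactly~\cite{CWX18}. Two questions arise. What is the smallest regret that a given number of calls allows? Is $\log T$ the limit as this number grows? We answer both, and the answer to the second is no.

\subsection{Motivating Example}

Let $f_t(x,y)=\frac12(x^2-y^2)-\zeta_tx$ on $\R^2$, with independent uniform signs $\zeta_t$. Follow-the-leader takes $x_t$ to be the average of the past signs, and $y_t=0$. Its expected payoff exceeds the cumulative value by $\frac12\log T+O(1)$. No choice of $x_t$ avoids a logarithmic surplus in the worst case. The other variable, however, can remove it, since playing $y_t\neq0$ lowers the payoff by $y_t^2/2$.

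For general payoffs, such a correction also produces a first-order term of unknown sign, which is larger than the intended second-order effect. Moreover, the surplus is not observed and must be estimated. These two difficulties determine the two terms of the minimax rate.

\subsection{Related Work}

\noindent\textbf{Offline Stochastic Optimization:} Our two-point gradient estimator is standard~\cite{Spa92,DJWW15}. Akhavan et al.~\cite{APT20} estimate the minimum value of a function by sampling near an approximate minimizer. They show, in a different noise model, that the leading error term can be free of the dimension. Lemma~\ref{lm:audit} uses this idea. Updating an estimate through differences along a slowly moving path is the principle behind SPIDER~\cite{FLLZ18}. The cost of tracking minimizers of prefix averages is studied in~\cite{MSDC24}, where the criterion is optimization error.

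\medskip
\noindent\textbf{Online Saddle-Point Optimization:} Besides~\cite{RCBM19}, the closest work is that of Rivera Cardoso et al.~\cite{CWX18}. Their $O(\log T)$ bound is deterministic, and it allows nonsmooth payoffs and adaptive adversaries. It is optimal for their class, which contains online strongly convex minimization as the case where $\mathcal Y$ is a single point~\cite{ABRT08}. Our improvement uses smoothness, randomization and the freedom to move both variables, all of which are available in the setting of~\cite[Theorem 3.1]{RCBM19}. Bilinear payoffs are treated in~\cite{CAWX19}. Later papers~\cite{ZZLZ22,ML24,VB26} concentrate on dynamic regrets and duality gaps.

Meng and Liu~\cite{ML24} observe that cancellation between rounds can make an absolute regret small even when the actions are far from equilibrium. We use cancellation deliberately, and our main algorithm also tracks the cumulative saddle points. Reacting to the sign of a running total is in the spirit of approachability~\cite{Bla56}. Stakes proportional to current capital are classical in gambling theory~\cite{DS65}. Grouping rounds into blocks is also a standard device; see, for example,~\cite{ADT12}.

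\subsection{Our Contributions}

Let $N$ be the total number of oracle calls.
\begin{enumerate}
\item In Theorem~\ref{th:main}, we obtain static regret $O(T/\sqrt N+\min\{T^{-1/2},\,d\log T/T\})$ in the online setting. The same bound holds in the bandit setting with $N/d$ in place of $N$. At the budgets of~\cite{RCBM19}, this improves $T^{3/4}$ to $T^{-1/4}$. With exact access and fixed $d$, it improves $\log T$ to $\log T/T$.
\item In Theorem~\ref{th:bandit}, we obtain $O(T/\sqrt N+dT/N+1)$ in the bandit setting. An average of one two-point call per round therefore gives $O(\sqrt T+d)$.
\item In Theorem~\ref{th:lower}, we show that each of the terms $T/\sqrt N$, $\log T/T$ and $dT/N$ is necessary. The resulting minimax rates are collected in Corollary~\ref{cor:minimax}.
\end{enumerate}

\subsection{Preliminaries}

\noindent\textbf{Notations:} Throughout, $d_X,d_Y\ge1$, $T\ge3$, $N\ge1$ and $0\in\cZ$. We write $\|\cdot\|$ for the Euclidean norm, $B(z,r)$ for a closed ball, and $\|V\|_{L^p}=(\E\|V\|^p)^{1/p}$. For $v=(v^x,v^y)$, let $v^\dagger=(v^x,-v^y)$. Let $S_t=\sum_{i\le t}f_i$, let $z_t^*$ be its saddle point on $\cZ$, and define the \emph{surplus}
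\[
D_t=\sum_{i\le t}f_i(z_i)-S_t(z_t^*),\qquad D_0=0.
\]
The letters $c,C$ denote positive constants that may change between lines. They depend only on the parameters $\mu,\beta,L,\delta$ below, which the algorithms know. The functions $F_1,\dots,F_T$ are fixed before play begins, as in~\cite{RCBM19}.

\begin{assumption}[Strong Convexity and Concavity]\label{as:sc}
Each $f_t$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:sm}
Almost surely, $\nabla F_t(\cdot,\xi)$ is $\beta$-Lipschitz on $\cZ$ and $\|\nabla F_t(0,\xi)\|\le L$.
\end{assumption}

\begin{assumption}[Interior Saddle Points]\label{as:int}
For every $t\ge1$, $B(z_t^*,\delta)\subseteq\cZ$.
\end{assumption}

\begin{assumption}[Stochastic Oracles]\label{as:or}
After playing $z_t$, the algorithm may query any index $i\le t$. Each call draws a fresh $\xi$. A first-order call returns $\nabla F_i(z,\xi)$ at one chosen point of $\cZ$. A zeroth-order call returns $F_i(z,\xi)$ and $F_i(z',\xi)$ at two chosen points. At most $N$ calls are made in total.
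\end{assumption}

These assumptions hold in all statements below. Assumption~\ref{as:int} is automatic in the unconstrained case. The Lipschitz gradient condition combines Assumptions 1.3 and 1.4 of~\cite{RCBM19}. That paper also takes $F_t$ to be globally Lipschitz, which conflicts with strong convexity on an unbounded set, so we keep only the resulting bound at the origin. We need no third derivatives.

Define the compact convex set
\[
\cW=\{w:\ \|w\|\le L/\mu,\ B(w,\delta)\subseteq\cZ\}.
\]
Within distance $\delta$ of $\cW$, all stochastic gradients have norm at most $G=L+\beta(L/\mu+\delta)$. The variance of the oracle is therefore absorbed in our constants. Fix any $w_1\in\cW$ and put $z_0^*=w_1$. The numbers
\[
g_t=\|\nabla f_t(z_{t-1}^*)\|
\]
are not random.

\begin{lemma}\label{lm:basic}
For $t\ge1$ we have $z_t^*\in\cW$ and $g_t\le G$. Moreover:
\begin{enumerate}[label=(\alph*)]
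\item $|S_t(z)-S_t(z_t^*)|\le\frac{\beta t}{2}\|z-z_t^*\|^2$ for $z\in\cZ$.
\item $\|z_t^*-z_{t-1}^*\|\le\frac{g_t}{\mu t}$, and $\|z_t^*-z_s^*\|\le\frac{G(t-s)}{\mu t}$ for $0\le s\le t$.
\item If $z_t$ is within distance $\delta$ of $\cW$, then $|D_t-D_{t-1}|\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Assumption~\ref{as:int}, $\nabla S_t(z_t^*)=0$, which gives (a). The map $(\nabla S_t)^\dagger$ is $\mu t$-strongly monotone, so $\mu t\|z-z_t^*\|\le\|\nabla S_t(z)\|$. Taking $z=0$ gives $z_t^*\in\cW$. Taking $z=z_s^*$ gives (b), a form of~\cite[Lemma 2]{CWX18}. For (c), apply (a) and (b) to
\[
D_t-D_{t-1}=f_t(z_t)-f_t(z_{t-1}^*)+S_t(z_{t-1}^*)-S_t(z_t^*).\qedhere
\]
\end{proof}

\section{Algorithms for Nonstationary Saddle-Point Optimization}

Our method follows the cumulative saddle point with gradient descent ascent and keeps a running estimate of the surplus. It plays a random perturbation of the current iterate, chosen to reduce that estimate.

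\subsection{Gradient Estimator}

Let $(I,Z)$ be a random pair that the algorithm can sample, where $I$ is an available index and $Z$ is within distance $\delta/2$ of $\cW$. The routine $\texttt{gradest}(I,Z;n)$ estimates $h=\E[\nabla f_I(Z)]$. In the first-order setting, it averages $n$ independent copies of $\nabla F_I(Z,\xi)$. In the zeroth-order setting, it averages $dn$ independent copies of
\begin{equation}\label{eq:gamma}
\Gamma=\frac{F_I(Z+\nu r,\xi)-F_I(Z,\xi)}{\nu}\,r,\qquad
r\sim\mathrm{Unif}\{\pm1\}^d,\qquad
\nu=\frac{\min\{\delta/2,1/\beta\}}{nd^{3/2}}.
\end{equation}
The pair $(I,Z)$ is drawn anew for each copy.

\begin{lemma}\label{lm:grad}
For $p\ge2$, the output $\hat h$ satisfies $\|\E\hat h-h\|\le1/n$ and $\|\hat h-h\|_{L^p}\le C_p/\sqrt n$. Also, $\|\E\Gamma-h\|\le1/n$ and $\|\Gamma\|_{L^p}\le C_p\sqrt d$.
\end{lemma}

\begin{proof}
By smoothness, $\Gamma$ is within $\beta\nu d^{3/2}/2\le1/n$ of $\ip{\nabla F_I(Z,\xi),r}r$. This vector has mean $h$, and its $L^p$ norm is at most $C_pG\sqrt d$ by Khintchine's inequality. First-order samples have mean $h$ and norm at most $G$. Finally, independent centered vectors in a Hilbert space satisfy
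\[
\Big\|\sum_iV_i\Big\|_{L^p}\le C_p\Big(\sum_i\|V_i\|_{L^p}^2\Big)^{1/2},
\]
by symmetrization and the Kahane--Khintchine inequality~\cite{LT91}. Apply this to the centered samples.
\end{proof}

\subsection{Steered Gradient Descent Ascent}

Let $u^x\in\R^{d_X}$ and $u^y\in\R^{d_Y}$ be independent, each uniform over the coordinate vectors and their negatives. Put $\lambda=\mu/(8\beta)$. Let $\mathcal U_{+1}$ be the law of $(\lambda u^x,u^y)$, and let $\mathcal U_{-1}$ be the law of $(u^x,\lambda u^y)$. The large component moves the expected payoff in a chosen direction. The small component makes the variance reflect the whole gradient.

\begin{lemma}\label{lm:steer}
Let $w\in\cW$, $0\le a\le\delta/4$, $s\in\{\pm1\}$ and $u\sim\mathcal U_s$. Then $P=s\,(f_t(w+au)-f_t(w))$ satisfies
\[
|P|\le2Ga,\qquad \E P\le-\frac{\mu}{4}a^2,\qquad \E P^2\ge\frac{c}{d}\,a^2\|\nabla f_t(w)\|^2.
\]
\end{lemma}

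\begin{proof}
By symmetry we may take $s=1$. The first bound follows from $\|u\|^2\le2$. Write $P=a\ip{\nabla f_t(w),u}+R$, so that $|R|\le\beta a^2$. Move first in $y$, using strong concavity, and then in $x$, using smoothness. The first move changes $\nabla_xf_t$ by at most $\beta a$, so
\[
R\le-\frac\mu2a^2+\beta\lambda a^2+\frac\beta2\lambda^2a^2\le-\frac\mu4a^2.
\]
Since $\E u=0$, the second bound follows. It implies $a^4\le16\,\E P^2/\mu^2$. Hence
\[
\frac{\lambda^2a^2}{d}\|\nabla f_t(w)\|^2\le a^2\,\E\ip{\nabla f_t(w),u}^2\le2\,\E P^2+2\beta^2a^4\le C\,\E P^2.\qedhere
\]
\end{proof}

In Algorithm~\ref{alg:main}, $\Pi_{\cW}$ is the Euclidean projection, and $\mathrm{Unif}[w,w']$ is the uniform law on a segment.

\begin{algorithm}[ht]
\caption{Steered Gradient Descent Ascent}\label{alg:main}
\textbf{Input:} $n$, $w_1\in\cW$, $\hat D_0=0$, $\eta=\mu/\beta^2$, $\theta=\min\{\delta/4,1/(2G)\}$
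\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State \textbf{Set} $a_t=\theta\min\{|\hat D_{t-1}|,1\}$ and $s_t=\operatorname{sign}(\hat D_{t-1})$, with $\operatorname{sign}(0)=1$
\State \textbf{Play} $z_t=w_t+a_tu_t$, where $u_t\sim\mathcal U_{s_t}$
\State \textbf{Set} $\hat h_t^{(1)}=\texttt{gradest}(\mathrm{Unif}\{1,\dots,t\},\,w_t;\,n)$
\State \textbf{Update} $w_{t+1}=\Pi_{\cW}\big(w_t-\eta(\hat h_t^{(1)})^\dagger\big)$
\State \textbf{Set} $\hat h_t^{(2)}=\texttt{gradest}(t,\,\mathrm{Unif}[w_t,z_t];\,n)$
\State \textbf{Set} $\hat h_t^{(3)}=\texttt{gradest}(\mathrm{Unif}\{1,\dots,t\},\,\mathrm{Unif}[w_t,w_{t+1}];\,n)$
\State \textbf{Update} $\hat D_t=\hat D_{t-1}+\ip{\hat h_t^{(2)},z_t-w_t}+t\ip{\hat h_t^{(3)},w_t-w_{t+1}}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Blocked Algorithm for a Given Budget}\label{sec:block}

We will analyze Algorithm~\ref{alg:main} only for $n\ge T^2$. Smaller budgets are handled by shortening the horizon. Put $N'=N$ in the first-order setting and $N'=N/d$ in the zeroth-order setting, and let
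\begin{equation}\label{eq:K}
K=\min\big\{T,\lfloor(N'/3)^{1/3}\rfloor\big\}.
\end{equation}
If $K<3$, play $w_1$ throughout. Otherwise, let $b=\lfloor T/K\rfloor$ and divide the rounds into $K$ consecutive blocks $B_1,\dots,B_K$, each of length $b$ or $b+1$. Run Algorithm~\ref{alg:main} for $K$ rounds, with $n=\lfloor N'/(3K)\rfloor\ge K^2$, on the payoffs
\[
f_k'=\frac1b\sum_{t\in B_k}f_t.
\]
Play its $k$th action in every round of $B_k$.

The oracle for $f_k'$ is $(|B_k|/b)F_I$, with $I$ uniform on $B_k$. It is available once $B_k$ ends. The new problem satisfies our assumptions with parameters $(\mu,2\beta,2L,\delta)$, and we run the algorithm with these parameters. It makes at most $N$ calls.

\section{Static Regret Bounds for Saddle-Point Optimization}

We use the same criterion as~\cite[Definition 3.1]{RCBM19}. The absolute value is inside the expectation.

\begin{definition}
The static saddle-point regret is
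\[
\Reg_{SSP}=\E\Big|\sum_{t=1}^Tf_t(x_t,y_t)-\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\sum_{t=1}^Tf_t(x,y)\Big|=\E|D_T|.
\]
\end{definition}

\subsection{Static Regret Bounds for Steered Gradient Descent Ascent}

\begin{theorem}\label{th:main}
Let $\tau_T=\min\{T^{-1/2},\,d\log T/T\}$. The algorithm of Section~\ref{sec:block} has the following guarantees.
\begin{enumerate}[label=(\alph*)]
\item With at most $N$ zeroth-order calls, $\Reg_{SSP}\le C\big(T\sqrt{d/N}+\tau_T\big)$.
\item With at most $N$ first-order calls, $\Reg_{SSP}\le C\big(T/\sqrt N+\tau_T\big)$.
\end{enumerate}
In both settings, if $K\ge3$ in~\eqref{eq:K}, then
\begin{equation}\label{eq:path}
\sum_{t=1}^T\E\|z_t-z_t^*\|^2\le\frac{CT\log K}{K}.
\end{equation}
\end{theorem}

\begin{remark}
For $N'=T^{5/2}$, the regret is $O(T^{-1/4})$ and~\eqref{eq:path} is $O(T^{1/6}\log T)$. The corresponding bounds in Theorem 3.1 and Lemma 3.3 of~\cite{RCBM19} are $O(T^{3/4})$ and $O(T^{1/2})$. Thus the tracking bound improves along with the regret. Regret $O(T^{3/4})$ needs only $N'=\sqrt T$.
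\end{remark}

We first outline the proof. Lemma~\ref{lm:track} shows that $w_t$ follows $z_t^*$, and Lemma~\ref{lm:ledger} shows that $\hat D_T$ is close to $D_T$. It remains to control $q_t=|\hat D_t|$. Each round adds about $g_t^2/t$ to this quantity, and the perturbation removes about $q_{t-1}^2$ on average. These effects balance at $T^{-1/2}$.

To go below this level, we use the variance of the perturbation. Whenever $g_t$ is large, $q_t$ fluctuates multiplicatively. It then either becomes very small or reaches a level at which the quadratic correction is strong. Lemma~\ref{lm:final} captures this with a slightly concave potential, after Lemma~\ref{lm:tail} has excluded large excursions.

In these four lemmas, Algorithm~\ref{alg:main} runs without blocking and with $n\ge T^2$. Let $\E_t$ denote expectation given the history before $u_t$ is drawn. Let $h_t^{(i)}$ be the vector that $\hat h_t^{(i)}$ estimates, and define
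\begin{gather*}
e_t=\|w_{t+1}-z_t^*\|,\qquad
\Delta_t=\sum_{i=1}^3\|\hat h_t^{(i)}-h_t^{(i)}\|,\\
H_t=t(e_{t-1}^2+\Delta_t^2)+\frac{g_t^2}{t},\qquad
P_t=s_t\big(f_t(z_t)-f_t(w_t)\big).
\end{gather*}
We have $e_0=0$. By Lemma~\ref{lm:grad}, $\|\Delta_t\|_{L^p}\le C_p/\sqrt n\le C_p/T$. By Lemma~\ref{lm:steer} and the choice of $\theta$,
\begin{equation}\label{eq:P}
|P_t|\le\min\{q_{t-1},1\},\qquad
\E_tP_t\le-\frac\mu4a_t^2,\qquad
\E_tP_t^2\ge\frac cd\,a_t^2\|\nabla f_t(w_t)\|^2.
\end{equation}

\begin{lemma}\label{lm:track}
Let $\kappa=\sqrt{1-\mu^2/\beta^2}<1$. Then
\begin{gather}
e_t\le\frac Ct+C\sum_{i\le t}\kappa^{t-i}\Delta_i,\qquad
e_t^2\le\kappa e_{t-1}^2+C\Big(\frac{g_t^2}{t^2}+\Delta_t^2\Big),\label{eq:e}\\
\|w_t-z_t^*\|^2+\|w_{t+1}-z_t^*\|^2\le\frac{CH_t}{t},\qquad
\|H_t\|_{L^2}\le\frac Ct.\label{eq:H}
\end{gather}
\end{lemma}

\begin{proof}
The map $(\nabla S_t)^\dagger/t$ is $\mu$-strongly monotone and $\beta$-Lipschitz, and it vanishes at $z_t^*\in\cW$. An exact projected step therefore contracts the distance to $z_t^*$ by the factor $(1-2\eta\mu+\eta^2\beta^2)^{1/2}=\kappa$. With Lemma~\ref{lm:basic}(b), this gives
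\[
\|w_t-z_t^*\|\le e_{t-1}+\frac{g_t}{\mu t},\qquad
e_t\le\kappa e_{t-1}+\frac{g_t}{\mu t}+\eta\Delta_t.
\]
The first bound in~\eqref{eq:H} is immediate. Unrolling the recursion gives the first bound in~\eqref{eq:e}, since $\sum_{i\le t}\kappa^{t-i}/i\le C/t$. The second follows from $(\kappa a+b)^2\le\kappa a^2+b^2/(1-\kappa)$. Finally, $\|e_{t-1}\|_{L^4}+\|\Delta_t\|_{L^4}\le C/t$, which bounds $\|H_t\|_{L^2}$.
\end{proof}

\begin{lemma}\label{lm:ledger}
We have $\E|\hat D_T-D_T|\le C(\sqrt{T/n}+1/T)$. Also, almost surely,
\begin{equation}\label{eq:q}
q_t\le q_{t-1}+P_t+\frac{\mu}{24}a_t^2+CH_t.
\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde D_t=\sum_{i\le t}f_i(z_i)-S_t(w_{t+1})$. Integrating gradients along segments gives
\begin{align*}
\tilde D_t-\tilde D_{t-1}
&=s_tP_t+S_t(w_t)-S_t(w_{t+1})\\
&=\ip{h_t^{(2)},z_t-w_t}+t\ip{h_t^{(3)},w_t-w_{t+1}}.
\end{align*}
Hence $\hat D_T-\tilde D_T$ is a sum of $2T$ terms of the form $\ip{\hat h-h,V}$. In each term, $V$ and $h$ are determined before the corresponding call to \texttt{gradest}. We have $\E\|V\|^2\le C$, because $t^2\|w_t-w_{t+1}\|^2\le CtH_t$ by~\eqref{eq:H}. By Lemma~\ref{lm:grad}, the sum is a martingale of variance at most $CT/n$, plus conditional means whose total expected absolute value is at most $CT/n$. Thus $\E|\hat D_T-\tilde D_T|\le C\sqrt{T/n}$. Lemma~\ref{lm:basic}(a) gives $\E|\tilde D_T-D_T|\le C\,\E H_T\le C/T$, which proves the first claim.

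Since $|P_t|\le q_{t-1}$, we have $|\hat D_{t-1}+s_tP_t|=q_{t-1}+P_t$. The rest of the increment of $\hat D_t$ has absolute value at most
\[
|S_t(w_t)-S_t(w_{t+1})|+t\Delta_t\|w_t-w_{t+1}\|+2a_t\Delta_t.
\]
The first two terms are at most $CH_t$, by Lemma~\ref{lm:basic}(a) and~\eqref{eq:H}. The third is at most $\mu a_t^2/24+C\Delta_t^2$.
\end{proof}

\begin{lemma}\label{lm:tail}
We have $\sum_{t\le T}\E a_t^2\le C\log T$. There is a constant $C_0$ such that, for all $t\le T$,
\[
\|q_t\|_{L^2}\le CT,\qquad \E\big[q_t\one\{q_t>C_0\log T\}\big]\le CT^{-2}.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:P}, \eqref{eq:H} and~\eqref{eq:q}, $\E q_t\le\E q_{t-1}-\frac\mu5\E a_t^2+C/t$. Summing proves the first claim. The $L^2$ bound follows from $q_t\le\sum_{i\le t}C(1+H_i)$.

Let $\mathcal G$ be the event that $\Delta_i\le T^{-3/4}$ for all $i\le T$. Markov's inequality with $p=28$ gives $\Pr(\mathcal G^c)\le CT^{-6}$. On $\mathcal G$, the first bound in~\eqref{eq:e} gives $H_i\le C/i+C/\sqrt T\le C/\sqrt i$. Put $\tilde P_i=P_i-\E_iP_i$ and $c_1=\mu\theta^2/10$. If $q_{i-1}>1$, then $a_i=\theta$, so on $\mathcal G$,
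\[
q_i\le q_{i-1}+\tilde P_i-2c_1+C/\sqrt i.
\]
Suppose that $\mathcal G$ holds and $q_t>1$. Let $s<t$ be the last index with $q_s\le1$. Then $q_{s+1}\le C$. Since $\sum_{i\ge1}(C/\sqrt i-c_1)_+$ is bounded by a constant,
\[
q_t\le C+\sum_{i=s+2}^t(\tilde P_i-c_1).
\]
We have $|\tilde P_i|\le2$. By Azuma's inequality, such a sum over a fixed interval of length $k$ exceeds $x>0$ with probability at most $e^{-(c_1k+x)^2/(8k)}\le e^{-c_1x/2}$. Take $x=14\log T/c_1$ and a union bound over $s$. This gives $\Pr(q_t>C_0\log T)\le CT^{-6}$ for a suitable $C_0$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}\label{lm:final}
We have $\E q_T\le C(\sqrt{T/n}+\tau_T)$.
\end{lemma}

\begin{proof}
Since $\E q_T\le CT$, we may assume that $T$ exceeds a constant. Define
\[
\alpha=\frac1{2\log T},\qquad
\phi(q)=q+\Big(q+\frac1T\Big)^{1-\alpha},\qquad
v_t=\frac{\alpha g_t^2}{dG^2}\in[0,\alpha].
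\]
The function $\phi$ is concave on $[0,\infty)$. Since $T^\alpha=\sqrt e$,
\begin{equation}\label{eq:phi}
1\le\phi'\le3,\qquad q\le\phi(q)\le3(q+1/T).
\end{equation}
If $q\in J:=[1/T,1]$, then on $[0,2q]$ we have $-\phi''\ge\alpha(1-\alpha)(3q)^{-1-\alpha}\ge\alpha/(12q)$.

\emph{Step 1: one round.} Write $q=q_{t-1}$. By~\eqref{eq:P}, $q+P_t\in[0,2q]$. Inequality~\eqref{eq:q} and Taylor's theorem give
\[
\phi(q_t)\le\phi(q)+\phi'(q)P_t-\frac{\alpha P_t^2}{24q}\one\{q\in J\}+\frac\mu8a_t^2+CH_t.
\]
Take conditional expectations and use~\eqref{eq:P}. On $J$ we have $a_t=\theta q$. We also have $\|\nabla f_t(w_t)\|^2\ge g_t^2/2-\beta^2e_{t-1}^2$ and $e_{t-1}^2\le H_t$. Therefore
\begin{equation}\label{eq:one}
\E_t\phi(q_t)\le\phi(q)-c\,\Psi_t(q)+C\,\E_tH_t,\qquad
\Psi_t(q):=\min\{q,1\}^2+v_tq\one\{q\in J\}.
\end{equation}

\emph{Step 2: a linear recursion.} Fix $\gamma$ with $\max\{1/T,\sqrt{T/n}\}\le\gamma\le\alpha$. The constants below do not depend on $\gamma$. For $0\le q\le C_0\log T$,
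\[
(\gamma+v_t)q\le C\Psi_t(q)+\gamma^2+v_t/T.
\]
Indeed, for $q\le1$ this follows from $\gamma q\le q^2+\gamma^2$. For $q>1$, the left side is at most $C_0$ and $\Psi_t(q)=1$. Larger values of $q$ contribute at most $CT^{-2}\le C\gamma^2$ in expectation, by Lemma~\ref{lm:tail}. Since $v_t$ is not random, \eqref{eq:phi} now gives
\[
(\gamma+v_t)\,\E\phi(q_{t-1})\le C\,\E\Psi_t(q_{t-1})+C(\gamma^2+g_t^2/T).
\]
Let $t>T/2$. Combining the last display with~\eqref{eq:one}, and using~\eqref{eq:e} and $T\,\E\Delta_t^2\le C\gamma^2$, we obtain
\begin{align*}
\E\phi(q_t)&\le\big(1-c(\gamma+v_t)\big)\E\phi(q_{t-1})+CT\,\E e_{t-1}^2+C(\gamma^2+g_t^2/T),\\
T\,\E e_t^2&\le\kappa T\,\E e_{t-1}^2+C(\gamma^2+g_t^2/T).
\end{align*}
Choose a constant $A$ with $C+A\kappa\le A(1+\kappa)/2$, and put $U_t=\E\phi(q_t)+AT\,\E e_t^2$. Since $\gamma+v_t\le1$, there is a constant $c_0\in(0,1)$ such that
\begin{equation}\label{eq:U}
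U_t\le\big(1-c_0(\gamma+v_t)\big)U_{t-1}+C(\gamma^2+g_t^2/T),\qquad T/2<t\le T.
\end{equation}
Also $U_{\lfloor T/2\rfloor}\le CT$ and $\E q_T\le U_T$.

\emph{Step 3: two choices of $\gamma$.} First take $\gamma=T^{-1/2}$, which is allowed because $n\ge T^2$. Then $U_t\le(1-c_0\gamma)U_{t-1}+C\gamma^2$, and so
\[
U_T\le CTe^{-c_0\sqrt T/2}+C\gamma\le CT^{-1/2}.
\]
Next take $\gamma=\sqrt{T/n}+4\log T/(c_0T)$, which is at most $\alpha$ for large $T$. By the definition of $v_t$,
\[
\gamma^2+\frac{g_t^2}{T}\le(\gamma+v_t)\Big(\gamma+\frac{2G^2d\log T}{T}\Big).
\]
Let $\bar U=C(\gamma+d\log T/T)$, with $C$ large enough. Then~\eqref{eq:U} implies
\[
(U_t-\bar U)_+\le(1-c_0\gamma)(U_{t-1}-\bar U)_+.
\]
Hence $U_T\le\bar U+CTe^{-c_0\gamma T/2}\le\bar U+C/T$. The smaller of the two bounds on $U_T$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $K<3$, then $N'<81$, and Lemma~\ref{lm:basic}(c) gives $\Reg_{SSP}\le CT\le CT/\sqrt{N'}$.

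Let $K\ge3$. The final surplus is exactly $b$ times that of the $K$-round problem, to which Lemmas~\ref{lm:ledger} and~\ref{lm:final} apply. Thus
\[
\Reg_{SSP}\le\frac{CT}{K}\Big(\sqrt{K/n}+\tau_K\Big)\le\frac{CT}{\sqrt{N'}}+\frac{CT}{K}\tau_K.
\]
If $K=T$, this is the claim. Otherwise $K\ge c(N')^{1/3}$, and the last term is at most $CTK^{-3/2}\le CT/\sqrt{N'}$. This proves (a) and (b).

In the $K$-round problem, the expected sum of squared tracking errors is at most $C\sum_{k\le K}(\E H_k/k+\E a_k^2)\le C\log K$, by~\eqref{eq:H} and Lemma~\ref{lm:tail}. For $t\in B_k$, Lemma~\ref{lm:basic}(b) puts $z_t^*$ within $C/k$ of the cumulative saddle point at the end of $B_k$. Each block has at most $2T/K$ rounds, so~\eqref{eq:path} follows.
\end{proof}

\subsection{Static Regret Bounds with Optimal Dimension Dependence}

The factor $\sqrt d$ in Theorem~\ref{th:main}(a) is the cost of estimating gradients from values. The surplus, however, is a scalar, and an error in the saddle point affects it only to second order. Concentrating the calls near the end of the horizon exploits this.

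\begin{theorem}\label{th:bandit}
There is an algorithm that makes at most $N$ zeroth-order calls and satisfies
\[
\Reg_{SSP}\le C\min\Big\{T,\ \frac{T}{\sqrt N}+\frac{dT}{N}+1\Big\}.
\]
\end{theorem}

The algorithm and the proof are in Section~\ref{sec:bandit}.

\begin{remark}
Regret $O(T^{3/4})$ therefore needs only $O(\sqrt T+dT^{1/4})$ zeroth-order calls, compared with $O(dT^{5/2})$ in~\cite{RCBM19}.
\end{remark}

\section{Lower Bounds on the Static Regret}

Let $\Reg_1^*$ and $\Reg_0^*$ be the minimax values of $\Reg_{SSP}$ with $N$ first-order and zeroth-order calls, respectively. The infimum is over all randomized algorithms. The supremum is over all instances that satisfy our assumptions.

\begin{theorem}\label{th:lower}
Suppose that $B(0,2\delta)\subseteq\cZ$ and $\beta\ge2\mu$. There is an absolute constant $T_0$ for which the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\min\{\Reg_0^*,\Reg_1^*\}\ge cT/\sqrt N$.
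\item If $T\ge\max\{T_0,d^2\}$, every algorithm has worst-case regret at least $c\log T/T$. This holds even if $f_t$ is revealed exactly after round $t$.
\item $\Reg_0^*\ge c\min\{T,\,dT/N\}$.
\end{enumerate}
\end{theorem}

Together with Theorems~\ref{th:main} and~\ref{th:bandit}, this gives the minimax rates.

\begin{corollary}\label{cor:minimax}
Suppose that $B(0,2\delta)\subseteq\cZ$ and $\beta\ge2\mu$.
\begin{enumerate}[label=(\alph*)]
\item For fixed $d$, all large $T$ and all $N\ge1$, both $\Reg_0^*$ and $\Reg_1^*$ are $\Theta(T/\sqrt N+\log T/T)$. With exact access to past payoffs, the minimax regret is $\Theta(\log T/T)$.
\item Uniformly in $d$, $\Reg_1^*=\Theta(T/\sqrt N)$ for $N\le T^3$.
\item Uniformly in $d$, $\Reg_0^*=\Theta(\min\{T,\,T/\sqrt N+dT/N\})$ for $N\le T^2$.
\end{enumerate}
\end{corollary}

Part (a) of the theorem combines two-point testing~\cite{Tsy09} with scenarios that agree during the first half of the horizon, a device from~\cite{CAWX19}. For part (b), we create an unforeseen surplus of order $k/T$ in the last $k\asymp\log T$ rounds, and show that $k$ rounds are too few to remove it. For part (c), we hide a change of value near a saddle point that the algorithm cannot locate.

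\begin{proof}[Proof of Theorem~\ref{th:lower}]
Our instances are defined on $\R^d$, and we let the algorithm play and query anywhere. They satisfy Assumptions~\ref{as:sc} and~\ref{as:sm} with $(\mu,\beta,L)=(7/8,5/4,5)$, and they have $\|z_t^*\|\le2$. For a small constant $s$, the rescaling $F\mapsto\frac87\mu s^2F(\cdot/s)$ puts them in the required class and multiplies the regret by a constant. Exchanging the players if necessary, we assume $d_X\ge d/2$. Let
\[
Q(z)=\tfrac12(\|x\|^2-\|y\|^2).
\]

\smallskip\noindent(a) Let $T_1=\lfloor T/2\rfloor$, $T_2=T-T_1$ and $\vartheta=1/(4\sqrt N)$. Write $x^{(1)}$ for the first coordinate of $x$. For $t\le T_1$, take $F_t=Q(z)-\xi x^{(1)}$, where $\xi\in\{\pm1\}$ has mean $\pm\vartheta$. For $t>T_1$, take $F_t=Q(z)-\omega x^{(1)}$, where $\omega\in\{0,1\}$. This defines four instances, with cumulative values $-(\pm T_1\vartheta+T_2\omega)^2/(2T)$.

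Draw $N$ copies of $\xi$ in advance, one for each call. The Kullback--Leibler divergence between the two laws of this sequence is
\[
N\vartheta\log\frac{1+\vartheta}{1-\vartheta}\le3N\vartheta^2=\frac3{16}.
\]
By Pinsker's inequality, the two sequences can be coupled to agree with probability at least $1/2$. Use the same internal randomness in all four runs. When the sequences agree, the actions do not depend on the sign of the mean, and $\Sigma=\sum_{t\le T_1}x_t^{(1)}$ does not depend on $\omega$ either. The final surpluses then satisfy
\[
D_T^{+,\omega}-D_T^{-,\omega}=-2\vartheta\Sigma+\frac{2T_1T_2\vartheta\omega}{T}.
\]
Subtracting the two identities shows that the four absolute surpluses sum to at least $2T_1T_2\vartheta/T$. One of the instances therefore has regret at least $cT/\sqrt N$.

\smallskip\noindent(b) Let $k=\lfloor\log T/(4\log11)\rfloor$ and $j\in\{1,2\}$. Take $F_t=f_t=Q+\ip{\zeta_t,\cdot}$, with $\zeta_t=0$ for $t\le T-k$. For $t>T-k$, the coordinates of $\zeta_t$ have independent uniform signs. Their magnitudes are $j/\sqrt d$ in the $x$-block and $1/\sqrt d$ in the $y$-block. For these $t$,
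\[
\|\zeta_t\|\le2,\qquad Q(\zeta_t)=\iota_j:=\frac{j^2d_X-d_Y}{2d},\qquad \iota_2-\iota_1\ge\frac34.
\]
The sequence is drawn before play, so it suffices to bound the average regret.

Let $\Sigma_t=\sum_{i\le t}\zeta_i$. The cumulative value is $-Q(\Sigma_T)/T$. For $t\ge T-k$, define
\[
Y_t=\sum_{i\le t}f_i(z_i)+\frac{Q(\Sigma_t)+(T-t)\iota_j}{T},
\]
so that $Y_T=D_T$. For $t>T-k$, put $\rho_t=z_t+\Sigma_{t-1}^\dagger/T$. Then
\[
Y_t=Y_{t-1}+Q(z_t)+\ip{\zeta_t,\rho_t},\qquad |Q(z_t)|\le\|\rho_t\|^2+4k^2/T^2.
\]
We claim that, for every $M>0$,
\begin{equation}\label{eq:low}
\E\min\{|Y_t|,M\}\ge(1-11dM)\,\E\min\{|Y_{t-1}|,M/11\}-4k^2/T^2.
\end{equation}
Condition on the past and on $z_t$. Put $V=Y_{t-1}+Q(z_t)$, $Z=\ip{\zeta_t,\rho_t}$ and $m=\min\{|Y_{t-1}|,M/11\}$. The variable $Z$ is symmetric, and $\frac12(|V+Z|+|V-Z|)=\max\{|V|,|Z|\}$. Hence
\[
\E\min\{|V+Z|,M\}\ge\E\min\big\{\max\{|V|,|Z|\},\,M/2\big\}.
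\]
There are two cases.
\begin{itemize}
\item Suppose $\|\rho_t\|\ge11m\sqrt d$. We have $\E Z^2\ge\|\rho_t\|^2/d$ and $\E Z^4\le3(\E Z^2)^2$. The Paley--Zygmund inequality gives $\Pr(|Z|\ge11m/2)\ge3/16$. The right side is then at least $33m/32\ge m$.
\item Otherwise $\|\rho_t\|^2\le121dm^2\le11dMm$. The right side is then at least $\min\{|V|,M/2\}\ge m-11dMm-4k^2/T^2$.
\end{itemize}
This proves~\eqref{eq:low}.

Apply~\eqref{eq:low} at $t=T-i$ with $M=11^{-i}/(44d)$, for $i=0,\dots,k-1$. The product of the factors $1-11^{-i}/4$ is at least $1/2$. For large $T$, we also have $11^{-k}/(44d)\ge T^{-3/4}/44\ge k/T$. Therefore
\[
\E|D_T|\ge\tfrac12\,\E\min\{|Y_{T-k}|,k/T\}-4k^3/T^2.
\]
The first $T-k$ actions do not depend on $j$, so the two values of $Y_{T-k}$ differ by at least $3k/(4T)$. The regrets for $j=1$ and $j=2$ thus sum to at least $3k/(16T)-8k^3/T^2$. This is at least $c\log T/T$ for $T\ge T_0$.

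\smallskip\noindent(c) If $N>d^2$, or if $d$ is below an absolute constant, the claim follows from (a). Since $\Reg_0^*$ is nonincreasing in $N$, we may assume that $d\le N\le d^2$ and that $d$ is large. Put $p=d_X$ and $\varrho^2=p/(36N)$. For $v\in\R^p$, define
\[
\psi_v(x)=\frac{\varrho^2}{32}\Big(1-\frac{\|x-v\|^2}{\varrho^2}\Big)_+^2.
\]
This function is continuously differentiable. Off the sphere $\|x-v\|=\varrho$, its Hessian has eigenvalues in $[-1/8,1/4]$. For $\|v\|\le2$ and $\omega\in\{0,1\}$, use in every round
\[
F_t(z,\xi)=Q(z)-\ip{v+\xi\one\{\|\xi\|\le2\},\,x}+\omega\psi_v(x),\qquad \xi\sim\mathcal N(0,I_p/p).
\]
For both values of $\omega$, the saddle point is $(v,0)$.

Consider a reference run in which $v\sim\mathcal N(0,I_p/N)$, $\omega=0$, and the noise is not truncated. Call $i$ reveals $\Pi_i(v+\xi_i)$, where $\Pi_i$ is an orthogonal projection of rank at most two, determined by the history and the internal randomness. At every stage, the posterior of $v$ is thus Gaussian with precision $\Lambda=NI_p+p\sum_i\Pi_i$. Since $\operatorname{tr}\Lambda\le3pN$, we have $\det\Lambda\le(3N)^p$. The posterior density is therefore at most $(3N/(2\pi))^{p/2}$. A ball of radius $\varrho$ has volume at most $(2\pi e\varrho^2/p)^{p/2}$. So the $x$-part of any one query point or action lies in $B(v,\varrho)$ with probability at most $(e/12)^{p/2}\le2^{-p}$.

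The Chernoff bound gives $\Pr(\chi_p^2>4p)\le(4e^{-3})^{p/2}\le2^{-p}$. By a union bound and Markov's inequality, the following hold together with probability at least $1-(3N+3)2^{-p}\ge1/2$:
\begin{itemize}
\item the vector $v$ and all $N$ noise vectors have norm at most $2$;
\item no query point has its $x$-part in $B(v,\varrho)$;
\item at most $T/2$ of the actions $x_t$ lie in $B(v,\varrho)$.
\end{itemize}
On this event, the runs on both true instances coincide with the reference run, and
\[
D_T^{\omega=0}-D_T^{\omega=1}=T\psi_v(v)-\sum_{t\le T}\psi_v(x_t)\ge\frac{T\varrho^2}{64}.
\]
Averaging over $v$ and $\omega$ yields an instance with regret at least $cT\varrho^2\ge cdT/N$.
\end{proof}

\begin{remark}
The instances in (a) and (b) are quadratic, so Corollary~\ref{cor:minimax}(a) and (b) remain true under the third-derivative assumption of~\cite{RCBM19}. The instances in (c) need not satisfy that assumption.
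\end{remark}

\section{Discussion}

We determined the minimax static regret for every oracle budget in fixed dimension. The term $T/\sqrt N$ is the cost of estimating the surplus. The term $\log T/T$ is the surplus that arrives too late to be corrected. The optimal dependence on $d$ remains open for first-order budgets above $T^3$, and in general for zeroth-order budgets above $T^2$. We did not optimize the dependence on $\mu$, $\beta$, $L$, $\delta$ or the noise level.

Lemma~\ref{lm:final} uses the fact that the payoffs are fixed in advance, and we make no claim for adaptive adversaries. On constrained sets our algorithms project onto $\cW$. It would be interesting to reach the same rates with linear optimization oracles, as used by the Frank--Wolfe method of~\cite{RCBM19}.

\section{Proof of Theorem~\ref{th:bandit}}\label{sec:bandit}

We first show how to estimate the surplus at a single time. The weighting in the proof is a standard one for stochastic gradient methods~\cite{LSB12}.

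\begin{lemma}\label{lm:audit}
Suppose $z_1,\dots,z_t$ are within distance $\delta$ of $\cW$. With $2n$ zeroth-order calls after round $t$, one can compute $w\in\cW$ and $\hat D$ such that, conditionally on the past,
\[
T\big\|\,\|w-z_t^*\|^2\big\|_{L^2}+\|\hat D-D_t\|_{L^2}\le CT\Big(\frac1{\sqrt n}+\frac dn\Big).
\]
\end{lemma}

\begin{proof}
Start from $w^{(1)}\in\cW$. For $i\le n$, set
\[
w^{(i+1)}=\Pi_{\cW}\Big(w^{(i)}-\frac{\Gamma_i^\dagger}{\mu(i+1)}\Big),
\]
where $\Gamma_i$ is one sample of~\eqref{eq:gamma} with $Z=w^{(i)}$ and $I$ uniform on $\{1,\dots,t\}$. Let $\chi_i=\|w^{(i)}-z_t^*\|^2$. Strong monotonicity and Lemma~\ref{lm:grad} give
\[
\ip{\Gamma_i^\dagger,w^{(i)}-z_t^*}\ge\mu\chi_i-C/n+m_i,
\]
where the $m_i$ are martingale differences with $\E m_i^2\le Cd\,\E\chi_i$. Expanding the square and multiplying by $i(i+1)$ yields
\[
i(i+1)\chi_{i+1}\le(i-1)i\chi_i-\frac{2i}{\mu}m_i+C(1+\|\Gamma_i\|^2).
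\]
Summing and taking expectations gives $\E\chi_i\le Cd/i$ for all $i\le n+1$. Consequently $\|\sum_{i\le n}im_i\|_{L^2}\le Cdn$. Since $\|\Gamma_i\|_{L^4}^2\le Cd$, the summed inequality now gives $\|\chi_{n+1}\|_{L^2}\le Cd/n$.

Take $w=w^{(n+1)}$. Let $\hat D$ be the average of $n$ independent copies of $t(F_I(z_I,\xi)-F_I(w,\xi))$, with $I$ uniform as before. Given $w$, its variance is at most $CT^2/n$, and its mean is $\sum_{i\le t}f_i(z_i)-S_t(w)$. By Lemma~\ref{lm:basic}(a), this mean is within $\beta T\chi_{n+1}/2$ of $D_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bandit}]
All actions will be within distance $\delta$ of $\cW$, so the regret is at most $CT$ by Lemma~\ref{lm:basic}(c). Let
\[
\varepsilon=N^{-1/2}+d/N+1/T,\qquad K=\lfloor\varepsilon^{-1/7}\rfloor.
\]
If $K$ is below a constant fixed later, then $CT\le C'T\varepsilon$, and we play $w_1$ throughout. Otherwise, put
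\[
b=T/K^7,\qquad t_j=T-\lfloor bj^7\rfloor,\qquad \ell_j=bj^6.
\]
Then $1\le T\varepsilon\le b\le2^7T\varepsilon$, $t_K=0$ and $t_0=T$. The phases run in the order $j=K,\dots,1$. Phase $j$ consists of the rounds $t_j<t\le t_{j-1}$, and its length lies in $[\ell_j/2,8\ell_j]$.

\emph{The algorithm.} In phase $K$, play $w_1$. Before phase $j<K$, apply Lemma~\ref{lm:audit} at time $t_j$ with $n_j=\lfloor N/(4j^2)\rfloor$, obtaining $w$ and $\hat D$. Put $s=\operatorname{sign}(\hat D)$. During the phase, play $z_t=w+\theta u_t$, with independent $u_t\sim\mathcal U_s$ and $\theta$ as in Algorithm~\ref{alg:main}. The number of calls is at most $\sum_jN/(2j^2)\le N$. Since $j\le K\le N^{1/14}$, we have $n_j\ge N/(8j^2)$.

\emph{One phase.} Condition on the history at the start of phase $j<K$. The variables $s(f_t(z_t)-f_t(w))$ in this phase are independent. By Lemma~\ref{lm:steer}, they are bounded by $1$ in absolute value and have means at most $-\mu\theta^2/4$. Their sum is therefore $-m_j+M_j$, where $M_j$ is centered and
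\[
4c_2\ell_j\le m_j\le8\ell_j,\qquad \E M_j^4\le C\ell_j^2,\qquad c_2:=\mu\theta^2/32.
\]
The surplus at the end of the phase is
\[
D_{t_{j-1}}=D_{t_j}-sm_j+sM_j+\big[S_{t_{j-1}}(w)-S_{t_{j-1}}(z^*_{t_{j-1}})\big]-\big[S_{t_j}(w)-S_{t_j}(z^*_{t_j})\big].
\]
By Lemma~\ref{lm:basic}(a) and (b), the two brackets together are at most $CT\|w-z^*_{t_j}\|^2+C\ell_j^2/t_{j-1}$ in absolute value. Here $t_{j-1}\ge(K-j+1)\ell_j/2$.

Write $p_j=|D_{t_j}|$. If $sD_{t_j}\ge0$, then $|D_{t_j}-sm_j|\le\max\{p_j-m_j,m_j\}$. If $sD_{t_j}<0$, then $p_j\le|\hat D-D_{t_j}|$. In both cases,
\begin{equation}\label{eq:phase}
p_{j-1}\le\max\{p_j-4c_2\ell_j,\,8\ell_j\}+R_j+|M_j|+\frac{C\ell_j}{K-j+1},
\end{equation}
where $R_j=|\hat D-D_{t_j}|+CT\|w-z^*_{t_j}\|^2$. By Lemma~\ref{lm:audit}, $\|R_j\|_{L^2}\le Cbj^2$.

\emph{Summing over phases.} We choose three constants in turn.
\begin{itemize}
\item Choose $j_0\ge1$ so that the last term of~\eqref{eq:phase} is at most $c_2\ell_j$ for $j\le K-j_0$.
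\item For $K\ge2j_0$, Lemma~\ref{lm:basic}(c) gives $p_{K-j_0}\le Cj_0\ell_K\le A\ell_{K-j_0}$, for a constant $A\ge8+4c_2$.
\item Let $j_1=\lceil6A/c_2\rceil$. Then $A(\ell_j-\ell_{j-1})\le6A\ell_j/j\le c_2\ell_j$ for $j>j_1$.
\end{itemize}
The threshold on $K$ mentioned above is $2j_0+j_1$. Let $\Xi_j=(p_j-A\ell_j)_+$, so that $\Xi_{K-j_0}=0$. For $j_1<j\le K-j_0$, inequality~\eqref{eq:phase} gives
\[
\Xi_{j-1}\le\Xi_j+(R_j-c_2\ell_j)_++(|M_j|-c_2\ell_j)_+.
\]
The last two terms have total expectation at most
\[
\frac{\E R_j^2}{c_2\ell_j}+\frac{\E M_j^4}{(c_2\ell_j)^3}\le\frac{Cb}{j^2}.
\]
Summing over $j$ gives $\E p_{j_1}\le A\ell_{j_1}+Cb\le Cb$. At most $bj_1^7$ rounds remain after time $t_{j_1}$. By Lemma~\ref{lm:basic}(c), $\E|D_T|\le Cb\le CT\varepsilon$.
\end{proof}

\begin{thebibliography}{RCBM19}\small
\bibitem[ABRT08]{ABRT08} J.~Abernethy, P.~Bartlett, A.~Rakhlin and A.~Tewari. Optimal strategies and minimax lower bounds for online convex games. \emph{COLT}, 2008.
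\bibitem[ADT12]{ADT12} R.~Arora, O.~Dekel and A.~Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. \emph{ICML}, 2012.
\bibitem[APT20]{APT20} A.~Akhavan, M.~Pontil and A.~Tsybakov. Exploiting higher order smoothness in derivative-free optimization and continuous bandits. \emph{NeurIPS}, 2020.
\bibitem[Bla56]{Bla56} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 6, 1956.
\bibitem[CAWX19]{CAWX19} A.~Rivera Cardoso, J.~Abernethy, H.~Wang and H.~Xu. Competing against equilibria in zero-sum games with evolving payoffs. arXiv:1907.07723, 2019.
\bibitem[CWX18]{CWX18} A.~Rivera Cardoso, H.~Wang and H.~Xu. The online saddle point problem and online convex optimization with knapsacks. arXiv:1806.08301, 2018.
\bibitem[DJWW15]{DJWW15} J.~Duchi, M.~Jordan, M.~Wainwright and A.~Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. \emph{IEEE Trans. Inform. Theory}, 61, 2015.
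\bibitem[DS65]{DS65} L.~Dubins and L.~Savage. \emph{How to Gamble If You Must}. McGraw-Hill, 1965.
\bibitem[FLLZ18]{FLLZ18} C.~Fang, C.~J.~Li, Z.~Lin and T.~Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem[LSB12]{LSB12} S.~Lacoste-Julien, M.~Schmidt and F.~Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
\bibitem[LT91]{LT91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[ML24]{ML24} Q.~Meng and J.~Liu. Proximal point method for online saddle point problem. arXiv:2407.04591, 2024.
\bibitem[MSDC24]{MSDC24} I.~Mavrothalassitis, S.~Skoulakis, L.~T.~Dadi and V.~Cevher. Efficient continual finite-sum minimization. arXiv:2406.04731, 2024.
\bibitem[RCBM19]{RCBM19} A.~Roy, Y.~Chen, K.~Balasubramanian and P.~Mohapatra. Online and bandit algorithms for nonstationary stochastic saddle-point optimization. arXiv:1912.01698, 2019.
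\bibitem[Spa92]{Spa92} J.~Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Trans. Automat. Control}, 37, 1992.
\bibitem[Tsy09]{Tsy09} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[VB26]{VB26} A.~Vyas and B.~Bullins. Online min-max optimization: from individual regrets to cumulative saddle points. arXiv:2602.10565, 2026.
\bibitem[ZZLZ22]{ZZLZ22} M.~Zhang, P.~Zhao, H.~Luo and Z.-H.~Zhou. No-regret learning in time-varying zero-sum games. \emph{ICML}, 2022.
\end{thebibliography}

\end{document}
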